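# Sharp Convergence Rates for Vanishing Lower Bounds in Eigenvalue Topology Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest eigenvalue of a structure is often maximized under a small lower bound ε on all design variables. Achtziger and Kočvara observed numerically that the optimal value does not seem to be Lipschitz in ε. We study how slowly it can approach its limit as ε ↓ 0. Suppose that the ground structure has $N$ free nodes and admits a positive feasible design. Then the distance to the limit is $O(\varepsilon^{1/(2N-1)})$ for every single-load truss problem. With any number of loads, the same estimate holds for all but finitely many volume bounds. For every $N$, a plane truss attains this exponent. On a rectangular grid with $L$ free columns, no non-structural mass, a load next to the supporting wall and a sufficiently loose compliance bound, the exponent is exactly $1/(2L-1)$. This gives $1/3$ for the $3\times3$ grid on which the effect was observed. The exceptional volume bounds are necessary: for every even $N\ge6$ we construct a plane truss with two loads and exponent exactly $2^{1-N/2}$. We end with an explicit estimate for uniform trusses that has no exceptional volumes but allows a small excess of volume.

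## 1 Introduction

This paper concerns the maximization of the smallest eigenvalue of

$$K(x)u=\lambda\,(M(x)+M_0)u$$

over designs $x\ge0$, subject to bounds on volume and compliance. Both matrices may become singular when elements vanish, so it is customary to replace $x_i\ge0$ by $x_i\ge\varepsilon$. Let $\Lambda(\varepsilon)$ be the resulting optimal value. We ask how fast it converges.

Optimal trusses for a prescribed frequency and a shrinking minimum cross-section were studied by Nakamura and Ohsaki [7]. Achtziger and Kočvara [2, 3] gave a rigorous treatment of the problem with $\varepsilon=0$. They warned that the perturbed problems may have the wrong limit. They also computed a $3\times3$ truss for which $\Lambda$ appears to be non-Lipschitz, and left this observation unproved [2, Remark 2.5 and Example 4.5]. Nishioka, Toyoda, Tanaka and Kanno [9] proved pseudoconvexity on positive designs and reported good results with the lower bound $10^{-8}$. Nishioka and Kanno [8] proved convergence of the lower bound approach for the convex problem of robust compliance. For eigenfrequencies they proposed a different, epi-convergent regularization. We know of no earlier convergence rate for $\Lambda(\varepsilon)$.

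We first show that the exponent is at least $1/(2r+1)$, where $r\le N-1$ is the number of free nodes that an optimal design leaves unused. This holds for single-load trusses, and for general discretized structures with several loads unless the volume bound is one of finitely many critical values. Away from these values we also identify the limit.

Three families of plane trusses then show that the result cannot be improved. A chain attains the exponent $1/(2N-1)$. Ordinary grids attain $1/(2L-1)$ when the load is next to the wall, which confirms the observation in [2]. On an $11\times5$ grid with such a load, even a lower bound of $10^{-16}$ times the volume costs more than 14% of the optimal eigenvalue. Finally, with two loads and a critical volume, the exponent can be exponentially small in $N$. In all three families $\Lambda(\varepsilon)$ does converge to $\Lambda(0)$.

Several of our arguments have relatives elsewhere. The splitting of a design into layers resembles facial reduction [5]. The count of resonant layers resembles Rothblum's index theorem for nonnegative matrices [11]. The difference between optimizing a quotient over positive and over nonnegative vectors is studied in [6]. Exponentially small exponents caused by repeated squaring are known for general linear matrix inequalities from the examples of Khachiyan and Sturm; see [10, 12]. Our two-load example produces such a recursion from the equilibrium equations of a truss.

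We write $A\succeq B$ if $A-B$ is positive semidefinite, $\mathbf 1$ for the vector of ones, and $\operatorname{vol}(x)=\sum_i x_i$. The letters $C$ and $\kappa$ denote positive constants that may depend on the problem data and change from line to line. The symbols $O$ and $\Theta$ refer to a small parameter tending to zero with the data fixed.

## 2 Problem definitions

### 2.1 Basic notations

The ground structure has $m$ elements and a set $\mathcal N$ of $N$ free nodes. For $S\subseteq\mathcal N$, let $\Pi_S$ be the orthogonal projection onto the degrees of freedom of the nodes in $S$. Let $S_i$ be the set of free nodes of element $i$, and put $\Pi_i=\Pi_{S_i}$. As in [2],

$$K(x)=\sum_i x_iK_i,\qquad M(x)=\sum_i x_iM_i,$$

where $K_i,M_i,M_0\succeq0$ and

$$\ker M_i=\ker\Pi_i\subseteq\ker K_i,\qquad K(\mathbf 1)\succ0. \tag{1}$$

The set of nodes *used* by $x\ge0$ is $A(x)=\bigcup_{x_i>0}S_i$. By (1), $M(x)\succeq\kappa\Pi_{A(x)}$ for some $\kappa>0$ depending on $x$. The smallest eigenvalue is

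$$\lambda_{\min}(x)=\sup\{\lambda\mid K(x)\succeq\lambda(M(x)+M_0)\}.$$

For nonzero loads $f_1,\dots,f_{n_\ell}$ the compliance is

$$c(x)=\max_\ell c_{f_\ell}(x),\qquad c_f(x)=\sup_u\{2f^Tu-u^TK(x)u\}.$$

It is convex, lower semicontinuous and nonincreasing in $x$, and $c(tx)=c(x)/t$ for $t>0$.

For a truss we have $K_i=b_ib_i^T$, and the principle of complementary energy (see, e.g., [4]) reads

$$c_f(x)=\min\Big\{\sum_i q_i^2/x_i\ \Big|\ \sum_i q_ib_i=f\Big\}. \tag{2}$$

Here $0/0=0$, and $q^2/0=\infty$ for $q\ne0$.

All our examples are plane trusses whose design variables are the bar volumes. For a bar of length $l_i$, unit direction $e_i$ and end displacements $u',u''$ (zero at a support), we use

$$u^TK_iu=\frac{(e_i\cdot(u'-u''))^2}{l_i^2},\qquad u^TM_iu=\rho_i\big(|u'|^2+|u''|^2+\beta\,u'\cdot u''\big). \tag{3}$$

The number $\beta\in[0,1]$ is arbitrary: $\beta=1$ gives the consistent mass matrix and $\beta=0$ the lumped one. Unless stated otherwise $\rho_i=1$ for all $i$, and we then call the truss *uniform*. In this case $\frac12\Pi_i\preceq M_i\preceq\frac32\Pi_i$.

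### 2.2 The perturbed problem

Given bounds $\overline\gamma,\overline V>0$, let

$$\mathcal F=\{x\ge0\mid c(x)\le\overline\gamma,\ \operatorname{vol}(x)\le\overline V\}.$$

This set is convex and compact. **We assume throughout that it contains a design $\hat x>0$**, since otherwise no positive lower bound is admissible. For $\varepsilon\ge0$ consider

$$\Lambda(\varepsilon)=\max\{\lambda_{\min}(x)\mid x\in\mathcal F,\ x\ge\varepsilon\mathbf 1\}. \tag{P$_\varepsilon$}$$

The maximum is attained whenever the problem is feasible, because $\lambda_{\min}$ is upper semicontinuous [2, Prop. 2.2]. Problem (P$_0$) is the problem (P$_{\rm eig}$) of [2]. The function $\Lambda$ is nonincreasing, and

$$0<\Lambda_+:=\lim_{\varepsilon\downarrow0}\Lambda(\varepsilon)=\sup\{\lambda_{\min}(x)\mid x\in\mathcal F,\ x>0\}\le\Lambda(0).$$

For $S\subseteq\mathcal N$ put

$$V_S=\inf\{\operatorname{vol}(x)\mid x\ge0,\ c(x)\le\overline\gamma,\ A(x)\subseteq S\}.$$

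**Definition 2.1.** The volume bound $\overline V$ is *critical* if $\overline V=V_S$ for some $S\subseteq\mathcal N$.

Once the ground structure, the loads and $\overline\gamma$ are fixed, there are at most $2^N$ critical values.

## 3 The rate of convergence

### 3.1 Layers

We shall attach the unused nodes to an optimal design in stages.

**Definition 3.1.** Let $S\subseteq\mathcal N$ and $\lambda>0$. A design $y\ge0$ is a *$\lambda$-layer over $S$* if $A(y)\not\subseteq S$ and

$$w^T(K(y)-\lambda M(y))w\ge0\quad\text{for all }w\text{ supported on }A(y)\setminus S.$$

The layer is *strict* if the inequality is strict for all such $w\neq0$, and *resonant* otherwise.

Thus a layer has smallest eigenvalue at least $\lambda$ when the nodes in $S$ are held fixed and $M_0$ is ignored.

**Proposition 3.2.** *Let $y^0,\dots,y^d\in\mathcal F$ and $U_p=A(y^0)\cup\dots\cup A(y^p)$. Suppose that $\lambda_{\min}(y^0)\ge\lambda>0$, that $y^p$ is a $\lambda$-layer over $U_{p-1}$ for $1\le p\le d$, and that $U_d=\mathcal N$. If at most $r$ of the layers are resonant, then*

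$$\Lambda(\varepsilon)\ge\lambda-C\varepsilon^{1/(2r+1)}\quad\text{for all small }\varepsilon>0.$$

*Proof.* For small $\delta>0$ put $B_\delta(x)=K(x)-(\lambda-\delta)M(x)$. We construct designs $x^p=y^0+t_1y^1+\dots+t_py^p$, with $0<t_j=O(\delta)$, such that

$$B_\delta(x^p)-\lambda M_0\succeq\kappa_p\,\delta^{k_p}\,\Pi_{U_p}. \tag{4}$$

Here $\kappa_p>0$ is independent of $\delta$, and $k_p-1$ is twice the number of resonant layers among the first $p$. For $p=0$ the left-hand side is at least $\delta M(y^0)$, so (4) holds.

Let $p\ge1$. Put $\theta=1$ if $y^p$ is strict and $\theta=\delta$ if it is resonant. For a vector $u$, let $v=\Pi_{U_{p-1}}u$ and $w=\Pi_{U_p\setminus U_{p-1}}u$. Definition 3.1 and (1) give $w^TB_\delta(y^p)w\ge2\kappa\theta|w|^2$. Therefore

$$u^TB_\delta(y^p)u\ge2\kappa\theta|w|^2-C|v||w|-C|v|^2\ge\kappa\theta|w|^2-C'\theta^{-1}|v|^2 .$$

Choose $t_p=\kappa_{p-1}\theta\delta^{k_{p-1}}/(2C')$. The negative term then consumes half of the margin in (4) for $p-1$. The new nodes receive a margin of order $\theta^2\delta^{k_{p-1}}$. This proves (4) for $p$.

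We have $\Pi_{U_d}=I$ and $k_d\le2r+1$. Hence $x=x^d+t\hat x$ satisfies $B_\delta(x)\succeq\lambda M_0$ if $t$ is a sufficiently small constant multiple of $\delta^{2r+1}$. Let $\tau=t+\sum_pt_p=O(\delta)$. The design $x'=x/(1+\tau)$ is a convex combination of points of $\mathcal F$. It satisfies $x'\ge\kappa\delta^{2r+1}\mathbf 1$ and

$$K(x')\succeq(\lambda-\delta)M(x')+\frac{\lambda}{1+\tau}M_0 .$$

So $\lambda_{\min}(x')\ge\lambda-C\delta$, and it remains to put $\delta=(\varepsilon/\kappa)^{1/(2r+1)}$. □

### 3.2 Existence of feasible layers

Let $R_Sx$ be obtained from $x$ by setting $x_i=0$ whenever $S_i\subseteq S$. Whether $y$ is a layer over $S$, whether it is strict, and which nodes it adds, depend only on $R_Sy$ up to a positive factor. We may therefore change the elements inside $S$ to make a layer feasible. Put $\mathcal C=\{tx\mid t\ge0,\ x\in\mathcal F\}$.

**Lemma 3.3.**

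*(a) If $V_S<\overline V$, then $R_S\mathcal C=R_S\mathbb R^m_+$.*

*(b) For a truss with one load, $R_S\mathcal C$ is closed whenever $V_S\le\overline V$.*

*Proof.* (a) Take $z\ge0$ with $A(z)\subseteq S$, $c(z)\le\overline\gamma$ and $\operatorname{vol}(z)<\overline V$. For any $y\ge0$ and small $t>0$ we have $z+ty\in\mathcal F$ and $R_S(z+ty)=tR_Sy$.

(b) We use the linear programming structure of single-load truss design [1]. By (a) we may assume $V_S=\overline V$. After rescaling the load $f$ we may also assume $\overline\gamma=\overline V$.

A design $x\ge0$ lies in $\mathcal C$ if and only if there are $q$ and $h$ with

$$\sum_iq_ib_i=hf,\qquad\sum_i\big(q_i^2/x_i+x_i\big)\le2h\overline V. \tag{5}$$

Necessity follows from (2) and homogeneity. Conversely, if $x\ne0$ satisfies (5), then $h>0$ and $h^2c(x)+\operatorname{vol}(x)\le2h\overline V$. Thus $c(x)\operatorname{vol}(x)\le\overline V^2$, and $x$ scaled to volume $\overline V$ is feasible.

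Let $I=\{i\mid S_i\subseteq S\}$ and let $J$ be its complement. The minimum of $q_i^2/x_i+x_i$ over $x_i\ge0$ is $2|q_i|$. So a vector $y\ge0$ supported on $J$ lies in $R_S\mathcal C$ if and only if

$$\sum_{i\in J}\big(q_i^2/y_i+y_i\big)\le s\quad\text{for some }(q_J,s)\in\mathcal P, \tag{6}$$

where

$$\mathcal P=\Big\{(q_J,s)\ \Big|\ \exists\,q_I,h:\ \sum_iq_ib_i=hf,\ \ s\le2h\overline V-2\|q_I\|_1\Big\}.$$

The cone $\mathcal P$ is polyhedral, hence closed. It does not contain $(0,1)$. Otherwise the design $|q_I|/h$ would use only nodes of $S$ and have volume and compliance below $\overline V$, contrary to $V_S=\overline V$. It follows that $s\le C\|q_J\|_1$ on $\mathcal P$.

By the Cauchy–Schwarz inequality, (6) now implies

$$\|q_J\|_1^2\le\operatorname{vol}(y)\,s\le C\operatorname{vol}(y)\|q_J\|_1 .$$

So $(q_J,s)$ stays bounded along any convergent sequence of vectors $y\in R_S\mathcal C$. The left-hand side of (6) is lower semicontinuous in $(q_J,y)$, and (6) passes to the limit along a subsequence. □

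The next theorem uses the number

$$\mu=\sup\{\lambda\mid K(x)\succeq\lambda M(x)\text{ for some }x>0\},$$

which depends on the ground structure alone.

**Theorem 3.4.** *Let $x^*$ solve* (P$_0$), *and let $r=N-|A(x^*)|\le N-1$. Assume one of the following:*

(H1) *$V_{A(x^*)}<\overline V$;*

(H2) *the structure is a truss and there is one load.*

*Then*

$$0\le\Lambda_+-\Lambda(\varepsilon)=O\big(\varepsilon^{1/(2r+1)}\big).$$

*Under* (H1), *moreover, $\Lambda_+=\min\{\Lambda(0),\mu\}$.*

*Proof.* Put $\lambda=\min\{\Lambda(0),\mu\}$ if (H1) holds, and $\lambda=\Lambda_+$ otherwise. In both cases $\Lambda_+\le\lambda\le\lambda_{\min}(x^*)$. There are designs $x^k>0$ with $K(x^k)\succeq\lambda_kM(x^k)$ and $\lambda_k\to\lambda$. In the second case we choose them in $\mathcal F$.

Let $A(x^*)\subseteq S\ne\mathcal N$. Then $R_Sx^k\ne0$, and a subsequence of $R_Sx^k/\operatorname{vol}(R_Sx^k)$ converges to some $y\neq0$. If $w$ vanishes on $S$, then by (1)

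$$w^T\big(K(R_Sx^k)-\lambda_kM(R_Sx^k)\big)w=w^T\big(K(x^k)-\lambda_kM(x^k)\big)w\ge0 .$$

Hence $y$ is a $\lambda$-layer over $S$. Since $V_S\le V_{A(x^*)}\le\overline V$, Lemma 3.3 gives $y\in R_S\mathcal C$; we use part (a) in the first case and part (b) in the second. So $\mathcal F$ contains a $\lambda$-layer over $S$.

Starting from $y^0=x^*$, we reach all nodes after at most $r$ such layers. Proposition 3.2 gives $\Lambda(\varepsilon)\ge\lambda-C\varepsilon^{1/(2r+1)}$. In particular $\Lambda_+=\lambda$. □

**Remark 3.5.** Condition (H1) holds if $\overline V$ is not critical. By scaling, it also holds if $c(x^*)<\overline\gamma$. Under (H1), the perturbed values converge to the true optimum exactly when $\Lambda(0)\le\mu$. ◊

## 4 Examples of slow convergence

### 4.1 A chain attaining the bound

Take the free nodes $P_j=(j,0)$, $1\le j\le N$, and a support $P_0=(0,0)$. Join each $P_j$, $j\ge1$, to $P_{j-1}$ and to a support at $(j,1)$. Add one bar from $P_N$ to a support at $(N,-2)$. This uniform truss has $m=2N+1$ bars. Apply the single load $(1,0)$ at $P_1$, and let $M_0=0$ and $\overline\gamma\,\overline V\ge m$. The design $(\overline V/m)\mathbf 1$ is then feasible.

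**Theorem 4.1.** *For this truss $\Lambda_+=\Lambda(0)=\frac12$, and*

$$\Lambda(\varepsilon)<\frac12-\frac18\Big(\frac{\varepsilon}{\overline V}\Big)^{1/(2N-1)}\qquad\text{for }0<\varepsilon\le\overline V/m .$$

*Hence $\Lambda(0)-\Lambda(\varepsilon)=\Theta(\varepsilon^{1/(2N-1)})$.*

*Proof.* Moving a single used node in the direction $(1,1)$ shows that $\lambda_{\min}\le\frac12$ on $\mathcal F$. Give the volume $\overline V/2$ to each of the two unit bars joining $P_1$ to supports. This design has eigenvalue $\frac12$ and compliance $2/\overline V<\overline\gamma$, so it is optimal and satisfies (H1).

The bar $P_{j-1}P_j$ and the vertical unit bar at $P_j$, with equal volumes, form a $\frac12$-layer over $\{P_1,\dots,P_{j-1}\}$. Lemma 3.3(a) and Proposition 3.2 give $\frac12-\Lambda(\varepsilon)=O(\varepsilon^{1/(2N-1)})$.

Now put $\delta=\frac14(\varepsilon/\overline V)^{1/(2N-1)}\le\frac14$ and $\lambda=(1-\delta)/2$. Suppose that some $x$ feasible for (P$_\varepsilon$) satisfies $K(x)\succeq\lambda M(x)$. Displace $P_j$, $j\ge1$, by

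$$u_j=\delta^{1-j}\big(\sqrt{1-\lambda},\sqrt\lambda\big),$$

and let $g_i=u^T(K_i-\lambda M_i)u$. These numbers are as follows.

- For the vertical unit bars, $g_i=0$.
- For $P_0P_1$, $g_i=1-2\lambda=\delta$.
- For $P_{j-1}P_j$ with $j\ge2$, $g_i\le|u_j|^2\big((1-\lambda)(1-\delta)^2-\lambda\big)=-\lambda\delta^2|u_j|^2\le0$.
- For the bar of length 2, $g_i=-\frac34\lambda\delta^{2-2N}$.

From $\sum_ix_ig_i\ge0$ we obtain

$$\tfrac9{32}\,\varepsilon\le\tfrac34\lambda\varepsilon\le\delta^{2N-1}\overline V\le\tfrac14\varepsilon,$$

a contradiction. □

### 4.2 Rectangular grids

Let $L\ge1$ and $H\ge2$. The nodes are the integer points $(j,h)$ with $0\le j\le L$ and $0\le h\le H$. The column $j=0$ is a fixed wall. We allow any set of bars that contains all bars of length $1$ and $\sqrt2$ with a free end, for instance the full ground structure. Bars of length $\sqrt2$ are called *diagonals*. In (3) we allow either $\rho_i=1$ for all $i$, or $\rho_i=l_i/\sqrt2$ for all $i$. The loads and $M_0$ are arbitrary.

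**Theorem 4.2.**

*(a) Whenever* (P$_\varepsilon$) *is feasible,*

$$\Lambda(\varepsilon)\le\frac14\Big(1-\min\Big\{\frac13,\ \Big(\frac\varepsilon{\overline V}\Big)^{1/(2L-1)}\Big\}\Big).$$

*(b) If some solution of* (P$_0$) *satisfies* (H1), *then*

$$\Lambda(0)-\Lambda(\varepsilon)=\begin{cases}O(\varepsilon)&\text{if }\Lambda(0)<\frac14,\\[2pt] \Theta\big(\varepsilon^{1/(2L-1)}\big)&\text{if }\Lambda(0)=\frac14.\end{cases}$$

*(c) In the second case of (b), let $L\ge2$ and let $\varepsilon$ be small. Then every solution of* (P$_\varepsilon$) *has distance at least $\kappa\varepsilon^{2/(2L-1)}$ from the solution set of* (P$_0$).

*Proof.* Move each column $j$ vertically by $v_j\ge0$, with $v_0=0$. A bar with horizontal and vertical extents $a,b$ and end displacements $v',v''$ has

$$u^TK_iu=\frac{b^2}{(a^2+b^2)^2}(v'-v'')^2 .$$

This vanishes for horizontal and vertical bars. The coefficient is $\frac14$ for diagonals. For all other oblique bars it is at most $\frac4{25}$, and $\rho_i\ge1$. Hence

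$$u^TK_iu\le\tfrac4{25}\,u^TM_iu\quad\text{unless bar }i\text{ is a diagonal}. \tag{7}$$

Let $d_j(x)$ be the total volume of the diagonals between columns $j-1$ and $j$.

First take $v_j=1$ for all $j\ge1$. Every bar with a free end then has $u^TM_iu>0$ and Rayleigh quotient at most $\frac14$, with equality only for the diagonals at the wall. Thus $\Lambda(0)\le\frac14$. Moreover, $\lambda_{\min}(x)=\frac14$ implies $d_j(x)=0$ for $j\ge2$.

Next let $0<\delta\le\frac13$ and $\lambda=(1-\delta)/4>\frac4{25}$. Suppose that $x\ge\varepsilon\mathbf 1>0$ and $\lambda_{\min}(x)\ge\lambda$. Fix $1\le p\le L$, and take $v_j=\delta^{p-j}$ for $j\ge p$ and $v_j=0$ for $j<p$. Again put $g_i=u^T(K_i-\lambda M_i)u$.

The diagonals counted in $d_p$ have $g_i=\delta/4$. Those counted in $d_j$ have $g_i=0$ if $j<p$, and

$$g_i\le v_j^2\big(\tfrac14(1-\delta)^2-\lambda\big)\le0$$

if $j>p$. By (7), all other bars have $g_i\le0$. Among them are at least two vertical unit bars in the last column, each with $g_i\le-\sqrt2\lambda v_L^2$. Since $2\sqrt2(1-\delta)>1$, the inequality $\sum_ix_ig_i\ge0$ yields

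$$\delta^{2(L-p)+1}\,d_p(x)>\varepsilon. \tag{8}$$

For $p=1$ and $\delta=\min\{\frac13,(\varepsilon/\overline V)^{1/(2L-1)}\}$, this contradicts $d_1(x)\le\overline V$. So (a) holds.

For (b), start with $S=A(x^*)$, where $x^*$ satisfies (H1), and complete the columns from left to right.

- If column $j$ has no node in $S$, join $(j,1)$ to column $j-1$ by two diagonals of unit volume. The stiffness and mass blocks at this node are $\frac12I$ and $2I$, so we obtain a $\frac14$-layer.
- If the column meets $S$ but is incomplete, some missing node has a vertical neighbour in $S$. Join it to that neighbour and to its left neighbour by bars of unit volume. The stiffness block is $I$ and the mass block is at most $2I$, so we obtain a strict $\frac14$-layer.

The first step is needed at most $L-1$ times, since $A(x^*)\neq\varnothing$. For $\lambda<\frac14$, both steps give strict $\lambda$-layers. Now (b) follows from Lemma 3.3(a), Proposition 3.2 with $\lambda=\Lambda(0)$, and part (a).

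For (c), apply (8) to a solution $x$ of (P$_\varepsilon$) with $p=2$ and $\delta=C\varepsilon^{1/(2L-1)}$, as (b) permits. This gives $d_2(x)\ge\kappa\varepsilon^{2/(2L-1)}$, whereas $d_2$ vanishes on all solutions of (P$_0$). □

**Example 4.3.** Let $M_0=0$, let a single load $f$ act at a node $(1,h)$ with $0<h<H$, and let $\overline\gamma\,\overline V>4|f|^2$. Give the volume $\overline V/2$ to each of the two diagonals from this node to the wall. This design has eigenvalue $\frac14$ and compliance $4|f|^2/\overline V<\overline\gamma$. Hence the exponent is exactly $1/(2L-1)$.

For $L=H=2$ this is the setting of [2, Example 4.5], and

$$\Lambda(0)-\Lambda(\varepsilon)=\Theta(\varepsilon^{1/3}).$$

In particular, $\Lambda$ is continuous but not Lipschitz at zero. Not all data of that example are listed in [2]. The matrices in [2, Example 2.4] correspond to diagonal mass entries equal to twice the bar length, which is our second choice of $\rho_i$ up to a constant. With mesh width $\frac12$, this multiplies our eigenvalues by $2\sqrt2$ and reproduces the reported optimum $0.7071068$. The exponent is the same for both choices of $\rho_i$ and every $\beta\in[0,1]$.

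For the $11\times5$ grid we have $L=10$. By Theorem 4.2(a), the bound $\varepsilon=10^{-8}\overline V$ costs at least one third of the optimal eigenvalue, and $\varepsilon=10^{-16}\overline V$ costs more than 14%. ◊

### 4.3 Two loads at a critical volume

We now show that the hypotheses of Theorem 3.4 cannot be dropped. Fix $k\ge2$. Let $\xi_j=(1,0)$ for even $j$ and $\xi_j=(0,1)$ for odd $j$. *Level $j$*, for $0\le j\le k$, consists of the two free nodes $\pm4^j\xi_j$. Define

$$l_j=\sqrt{17}\cdot4^{j-1},\qquad\phi_k=l_k,\qquad\phi_{j-1}=\phi_j+l_j\qquad(1\le j\le k),$$

$$\tau_0=\frac{\phi_0^2}{17\,l_k^2},\qquad\tau_1=\dots=\tau_k=\frac1{17},\qquad\lambda^*=\frac1{17\,l_k^2}.$$

Then $\phi_j\le\phi_0<\frac73l_k$, and so $\tau_0<\frac13$. In this subsection the indices $j,k$ refer to levels and $i$ refers to bars. The truss is uniform and has three kinds of bars.

- *Links* join both nodes of level $j-1$ to both nodes of level $j$. They have length $l_j$.
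- Two *anchors* of length $\phi_j$ join each node of level $j$ to supports. They point away from the origin and are parallel to $\sqrt{1-\tau_j}\,\xi_j\pm\sqrt{\tau_j}\,\xi_{j+1}$. For $j\ge1$ these are also the directions of the two links arriving from level $j-1$.
- One *strut* of length $l_k/2$ joins each node of level $k$ to a support. It points away from the origin and is parallel to $\xi_k$.

Let $F=2\operatorname{diag}(1-\tau_0,\tau_0)$. This is the sum of $e_ie_i^T$ over the two anchors at a node of level 0. The two loads $f_\pm$ apply the force $F(1,\pm1)^T$ at both nodes of level 0. Finally, let $M_0=0$ and $\overline\gamma=\overline V=W:=4\phi_0$.

**Theorem 4.4.** *This truss has $N=2k+2$ free nodes and $8k+6$ bars, and it admits a positive design that satisfies the volume and compliance constraints strictly. Moreover, $\Lambda_+=\Lambda(0)=\lambda^*$ and*

$$\Lambda(0)-\Lambda(\varepsilon)=\Theta\big(\varepsilon^{2^{-k}}\big).$$

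*Proof.* *Step 1: an energy identity.* Let $\bar c=\frac12(c_{f_+}+c_{f_-})$. By the parallelogram law, $\bar c$ is the sum of the compliances for the two loads given by the columns of $F$. We have $c\ge\bar c$. Equality holds for designs that are symmetric about the horizontal axis, because this reflection exchanges $f_+$ and $f_-$.

Let $s_i=x_i/l_i$ be the cross-sectional areas, and let $z$ be the sum of the areas of the two struts. Assign the potential $\phi_j$ to level $j$ and the potential $0$ to the supports. Orient each bar towards its end of lower potential. Put $\chi_{Pi}=1$ if bar $i$ leaves the node $P$, $\chi_{Pi}=-1$ if it enters $P$, and $\chi_{Pi}=0$ otherwise. The potential drops along bar $i$ by $\sigma_il_i$, where $\sigma_i=2$ for the struts and $\sigma_i=1$ for all other bars.

By (2), $\bar c(x)$ is the minimum of $\sum_il_i|q_i|^2/s_i$ over pairs of axial forces $q_i\in\mathbb R^2$ satisfying

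$$\sum_i\chi_{Pi}\,e_iq_i^T=F_P\quad\text{for every free node }P. \tag{9}$$

Here $F_P=F$ on level 0 and $F_P=0$ elsewhere. Take the trace of (9), multiply by the potential of $P$, and sum over $P$. This gives $\sum_i\sigma_il_i\,e_i\cdot q_i=W$. With $p_i=q_i-\sigma_is_ie_i$, expanding the squares therefore yields

$$\sum_i\frac{l_i|q_i|^2}{s_i}+\operatorname{vol}(x)-2W=\sum_i\frac{l_i|p_i|^2}{s_i}-\frac32\,l_kz . \tag{10}$$

In terms of $p$, equation (9) becomes

$$\sum_i\chi_{Pi}\,\sigma_is_i\,e_ie_i^T-F_P=-\sum_i\chi_{Pi}\,e_ip_i^T . \tag{11}$$

*Step 2: an upper bound for the eigenvalue.* Let $x\in\mathcal F$ and take the minimizing forces. The left-hand side of (10) is nonpositive, so $|p_i|\le C\sqrt{s_iz}$. Let $w_j$ be the total area of the bars meeting level $j$, and let $a_j$ be the total area of the links entering it. On level $j$, the right-hand side of (11) has norm at most $C\sqrt{w_jz}$.

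For $j<k$, take the inner product of (11) with $\xi_{j+1}\xi_{j+1}^T-\tau_jI$. The anchors, the entering links and $F_P$ contribute zero. Each leaving link contributes $(\frac{16}{17}-\tau_j)s_i\ge s_i/2$. Summing over the two nodes gives

$$a_{j+1}\le C\sqrt{w_jz}.$$

For $j\ge1$, the trace of (11) gives $w_j-2a_j\le C\sqrt{w_jz}$, and hence $w_j\le C(a_j+z)$. Together,

$$w_{j+1}\le C\big(\sqrt{w_jz}+z\big)\qquad(0\le j<k).$$

Since $w_0$ and $z$ are bounded on $\mathcal F$, induction shows that

$$w_j\le Cz^{1-2^{-j}}\qquad(1\le j\le k). \tag{12}$$

If $z=0$, only the anchors of level 0 are present. Moving this level in the direction $\xi_1$ gives $\lambda_{\min}(x)\le\tau_0/\phi_0^2=\lambda^*$.

If $z>0$, move only level $k$, in the direction $\xi_{k+1}$. Its links and anchors have Rayleigh quotient $\lambda^*$, and its struts have quotient $0$. By (12),

$$\lambda_{\min}(x)\le\lambda^*\frac{w_k-z}{w_k-z/2}\le\lambda^*\Big(1-\frac z{2w_k}\Big)\le\lambda^*-\kappa z^{2^{-k}}.$$

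Consequently $\Lambda(\varepsilon)\le\lambda^*-\kappa\varepsilon^{2^{-k}}$ whenever (P$_\varepsilon$) is feasible.

Now take area 1 on the four anchors of level 0 and area 0 elsewhere. This design has volume $W$ and eigenvalue $\lambda^*$. It is feasible by (10) with $p=0$. Hence $\Lambda(0)=\lambda^*$.

*Step 3: positive feasible designs.* Let $0<\eta\le1$ and $0<z\le1$, and put

$$\alpha_0=1,\qquad\alpha_j=\eta z^{1-2^{-j}}\quad(1\le j\le k),\qquad\alpha_{k+1}=z .$$

Give the area $\alpha_j$ to each anchor and each entering link of level $j$, and the area $z/2$ to each strut. This defines a symmetric design $x$.

On the left of (11), the anchors cancel the entering links, or $F$ on level 0. What remains on level $j$ has norm at most $C\alpha_{j+1}$. The two anchors at a node have independent directions. So (11) has a solution $p$ supported on the anchors, with $|p_i|\le C\alpha_{j+1}$ on level $j$. For this solution,

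$$\sum_i\frac{l_i|p_i|^2}{s_i}\le C\sum_{j=0}^k\frac{\alpha_{j+1}^2}{\alpha_j}\le C\big(k\eta+\eta^{-1}z^{2^{-k}}\big)z,$$

where $C$ is independent of $\eta$ and $z$.

Fix $\eta$ so small that $Ck\eta\le l_k$. For small $z$, (10) gives $c(x)+\operatorname{vol}(x)<2W$, and therefore $c(x)\operatorname{vol}(x)<W^2$. Thus a multiple of $x$ is strictly feasible, and $x'=Wx/\operatorname{vol}(x)$ lies in $\mathcal F$. We have $x'\ge\kappa z\mathbf 1$ and $\lambda_{\min}(x')=\lambda_{\min}(x)$.

*Step 4: the eigenvalue of these designs.* Consider a node of level $j\ge1$. In the basis $\xi_j,\xi_{j+1}$, its anchors and entering links contribute the diagonal stiffness and mass blocks

$$2\alpha_j\big(l_j^{-1}+\phi_j^{-1}\big)\operatorname{diag}\big(\tfrac{16}{17},\tfrac1{17}\big)\qquad\text{and}\qquad2\alpha_j(l_j+\phi_j)I .$$

The smallest eigenvalue of this pair is $1/(17l_j\phi_j)$. It equals $\lambda^*$ for $j=k$. It exceeds $\lambda^*$ for $1\le j<k$, because then $l_j\phi_j<\frac7{12}l_k^2$. For the anchors of level 0 the corresponding value is $\lambda^*$.

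Let $u_j$ be the part of a vector $u$ that belongs to level $j$. Put $v_j=\sqrt{\alpha_j}\,|u_j|$ and $\delta=z^{2^{-k}}/\eta$. Then $\alpha_{j+1}\le\delta\alpha_j$ for $0\le j\le k$. The terms of $u^T(K(x)-\lambda^*M(x))u$ not yet considered are of two kinds. The diagonal terms of the links and struts leaving level $j$ are bounded by $C\alpha_{j+1}|u_j|^2$. The mixed terms of the links are bounded by $C\alpha_{j+1}|u_j||u_{j+1}|$. Hence

$$u^T(K(x)-\lambda^*M(x))u\ge\kappa\sum_{j=1}^{k-1}v_j^2-C\delta\sum_{j=0}^kv_j^2-C\sqrt\delta\sum_{j=0}^{k-1}v_jv_{j+1}.$$

Since $k\ge2$, each product $v_jv_{j+1}$ has a factor with index between $1$ and $k-1$. By Young's inequality the right-hand side is at least $-C\delta\sum_jv_j^2$, and thus at least $-C\delta\,u^TM(x)u$. So $\lambda_{\min}(x')\ge\lambda^*-Cz^{2^{-k}}$. Choosing $z$ proportional to $\varepsilon$ completes the proof. □

**Remark 4.5.** The volume $W$ is critical: by (10) it equals $V_S$, where $S$ is level 0. For every slightly larger volume bound, Theorem 3.4 gives an exponent of at least $1/(4k+3)$. We do not determine the worst exponent for several loads at critical volumes. Theorem 4.4 shows that it is at most $2^{1-N/2}$ for even $N\ge6$. ◊

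## 5 An Extension: explicit constants with excess volume

The constant in Theorem 3.4 comes from a compactness argument. If a small excess of volume is tolerated, there is an explicit estimate that also covers critical volumes. In this section we display the volume bound in the notation $\Lambda(\varepsilon;\overline V)$ and $\Lambda_+(\overline V)$.

**Theorem 5.1.** *Consider a uniform truss in which every bar has a free end and length at least $1$. The loads and $M_0$ are arbitrary. If $\delta=(m\varepsilon/\overline V)^{1/(2N-1)}\in(0,\frac12]$, then*

$$\Lambda\big(\varepsilon;(1+2\delta)\overline V\big)\ge\Lambda_+(\overline V)-19\,\delta .$$

*For no $N$ and no $\delta\in(0,\frac12]$ can $19$ be replaced by $1/48$.*

*Proof.* Let $x\in\mathcal F$ be positive and $\lambda=\lambda_{\min}(x)$. Scaling $x$ up does not decrease $\lambda_{\min}$, so we may assume $\operatorname{vol}(x)=\overline V$. Moving one node shows that $\lambda\le1$. Hence $B_i=K_i-\lambda M_i$ satisfies $-\frac32\Pi_i\preceq B_i\preceq2\Pi_i$. For $y\ge0$ put

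$$B(y)=\sum_iy_iB_i,\qquad w_h(y)=\sum_{i:\,h\in S_i}y_i,\qquad D(y)=\sum_iy_i\Pi_i=\sum_hw_h(y)\Pi_{\{h\}}.$$

Then $D(y)\preceq2M(y)$.

Number the nodes so that $w_1(x)\ge\dots\ge w_N(x)$. Let $x^j=R_{\{1,\dots,j\}}x$ and $T_j=\operatorname{vol}(x^j)$. Thus $T_0=\overline V$, $T_j>0$ for $j<N$, $T_N=0$, and $T_{j-1}-T_j\le w_j(x)$. With $\theta=\delta^2\le\frac14$, define

$$\nu_j=\max_{0\le h\le j}\frac{\theta^h\overline V}{T_h}\quad(0\le j<N),\qquad J=\{j\mid 1\le j<N,\ \nu_j>\nu_{j-1}\},$$

$$z^j=(\nu_j-\nu_{j-1})x^j\quad(j\in J),\qquad y=x+\sum_{j\in J}z^j .$$

For $j\in J$ we have $\operatorname{vol}(z^j)\le\theta^j\overline V$. For $j\in J\cup\{N\}$ we have $T_j\le\theta T_{j-1}$.

Given a node $h$, let $j=j(h)$ be the smallest element of $J\cup\{N\}$ with $j\ge h$. Then $\nu_{h-1}=\nu_{j-1}$, and

$$w_h(y)\ge\nu_{h-1}w_h(x)\ge\nu_{j-1}w_j(x)\ge\tfrac34\nu_{j-1}T_{j-1}\ge\tfrac34\theta^{j(h)-1}\overline V . \tag{13}$$

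Let $j\in J$, and split $u=v+w$ with $v=\Pi_{\{1,\dots,j\}}u$. As in the proof of Theorem 3.4, $w^TB(z^j)w\ge0$. Also

$$2v^TB_iw+v^TB_iv\ge-4|v||\Pi_iw|-\tfrac32|v|^2\ge-2\delta|\Pi_iw|^2-3\delta^{-1}|v|^2 .$$

It follows that

$$B(z^j)\succeq-2\delta D(z^j)-3\delta^{-1}\theta^j\overline V\,\Pi_{\{1,\dots,j\}}.$$

Sum over $j\in J$. By (13), the coefficients of the last terms at node $h$ add up in absolute value to at most

$$4\delta^{-1}\theta^{j(h)}\overline V\le\tfrac{16}3\,\delta\,w_h(y).$$

Since $m\varepsilon=\delta\theta^{N-1}\overline V$, (13) also gives $B(\varepsilon\mathbf 1)\succeq-\frac32m\varepsilon I\succeq-2\delta D(y)$. Together with $B(x)\succeq\lambda M_0$, this shows that $y'=y+\varepsilon\mathbf 1$ satisfies

$$B(y')-\lambda M_0\succeq-\tfrac{28}3\,\delta D(y)\succeq-19\,\delta M(y').$$

So $\lambda_{\min}(y')\ge\lambda-19\delta$. Furthermore, $c(y')\le c(x)$ and

$$\operatorname{vol}(y')\le\big(1+\tfrac43\delta^2+\delta\big)\overline V\le(1+2\delta)\overline V .$$

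Taking the supremum over $x$ proves the estimate.

For the last assertion, apply Theorem 4.1 with the volume bound $(1+2\delta)\overline V\le2\overline V$. The loss exceeds $\frac18\delta\,(4N+2)^{-1/(2N-1)}\ge\delta/48$. □
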